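# A FIXED-POINT PROOF OF THE GENERALIZED ENTROPY THEOREM FOR NEVANLINNA–PICK INTERPOLATION WITH DEGREE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the theorem of Byrnes, Georgiou and Lindquist on scalar positive real interpolation of degree at most $n$, in both its primal and its dual form. The hypotheses are theirs: $n+1$ distinct nodes, a positive definite Pick matrix, and a prescribed spectral numerator $\Psi$ which is strictly positive on the unit circle. After a Cayley transformation the data define a strict contraction $T$, and the interpolant comes from a fixed point of the map sending $p$ to the spectral factor of $\Psi+|Tp|^2$. This map takes a ball into itself, which settles existence. Uniqueness and optimality follow from $\log x\le x-1$. We also show that the iterates of the map converge from every starting point, so that even Brouwer's theorem can be dispensed with.

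## 1. Introduction

Let $\mathcal Z=\{z_0,\dots,z_n\}$ be distinct points outside the closed unit disc, and let $w_0,\dots,w_n$ be numbers with positive real part. The *Nevanlinna–Pick problem with degree constraint* asks for the functions $f$ such that

(i) $f$ takes the prescribed values,
$$f(z_k)=w_k,\qquad k=0,1,\dots,n; \tag{1.1}$$

(ii) $f$ is analytic, with nonnegative real part, for $|z|>1$;

(iii) $f$ is rational of degree at most $n$.

We assume throughout that the *Pick matrix*
$$P=\left[\frac{w_k+\bar w_\ell}{1-z_k^{-1}\bar z_\ell^{-1}}\right]_{k,\ell=0}^n \tag{1.2}$$
is positive definite.

Write $f=b/a$ and $h^*(z):=\overline{h(1/\bar z)}$. The numerator of $f+f^*$ is then $\Psi=ab^*+a^*b$. Georgiou [11] used topological degree to show that $\Psi$ can be prescribed. Uniqueness was proved in [8] for covariance extension and in [12] for the present problem. Extending [5], Byrnes, Georgiou and Lindquist [3] showed that, if $\Psi>0$ on the unit circle, the interpolant is the unique maximizer of an entropy functional and is determined by the unique minimizer of a dual functional in $Q=aa^*$. This is the theorem proved here.

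The difficult part is existence. The unknown $Q$ ranges over an open cone, and one has to keep it away from the boundary. In [3] this is done by extending the dual functional to the boundary, proving that its sublevel sets are compact, and showing that its slope at the boundary is infinite. Later versions of the variational argument appear in [10, 16]. The shortest treatment known to us is the one in [14, Section 3 and Theorem 4.5], which builds on [6, 7]. There one shows that $1/Q$ is not integrable for $Q$ on the boundary, deduces that the moment map is proper, checks that its Jacobian is nonsingular, and applies Hadamard's global inverse function theorem. To obtain the theorem of [3], one must also place the data in the dual cone and recover $b$ from $a$.

The purpose of this paper is to remove these steps. We pass to the variables $p=(a+b)/\sqrt2$ and $r=(b-a)/\sqrt2$. The interpolation conditions become $r=Tp$ for a linear operator $T$, the condition $P>0$ gives $\|T\|<1$, and the equation to be solved is
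$$|p|^2=\Psi+|Tp|^2\quad\text{on the unit circle.} \tag{1.3}$$
The right side is at least $\Psi$ for *every* $p$. Its minimum-phase spectral factor is therefore defined and continuous on a whole vector space, and there is no boundary to examine. Since $\|T\|<1$, this factor stays in a large ball when $p$ does, and Brouwer's theorem solves (1.3). The proof takes no derivatives, meets no singular integrals, and does not assume Pick's theorem.

The ingredients have a history. The operator $T$ and its relation to the Pick matrix come from Sarason [17]. Equation (1.3) is the Feldtkeller relation of network theory. It is solved by convex optimization in [4], and by continuation, for nodes on the boundary, in [2]. Iterations of a related kind have been proposed for boundary nodes in [18, 19]. Our optimality argument is the usual weak duality, as in [3, 14], written as one identity. The function used in Section 6 is an analogue of Enqvist's functional [9], and we use it as Baggio [1] uses the dual functional for the different iteration of Pavon and Ferrante [15]. What we have not found in earlier work is the proof of existence by an invariant ball, and the descent inequality of Lemma 6.1.

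Section 2 illustrates the idea, and Section 3 fixes notation. In Section 4 we state the theorems and reduce them to an existence statement, which is proved in Section 5. Section 6, which is not needed for the proof, replaces Brouwer's theorem by an elementary convergence argument.

## 2. A motivating example

Here and below, $\int\varphi$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\theta})\,d\theta$.

The sensitivity example of [3, Section 2] calls for a stable function $s$ of degree at most one with $|s|<1$ on the circle, $s(\infty)=1/\alpha$ and $s(2)=0$, where $\alpha>2$. Write $s=r/p$, where $p$ and $r$ are proper and have the denominator $z-\frac12$. The two conditions force
$$r(z)=\frac{p(\infty)}{\alpha}\,\frac{z-2}{z-\frac12},$$
so $|r|^2=4t/\alpha^2$ on the circle, where $t=|p(\infty)|^2$. Thus (1.3) asks that $p$ be the minimum-phase factor of $\Psi+4t/\alpha^2$. By Jensen's formula this is consistent exactly when
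$$t=\exp\int\log\left(\Psi+4t/\alpha^2\right).$$
The right side is positive, continuous for $t\ge0$, and at most $\int\Psi+4t/\alpha^2$. Since $4/\alpha^2<1$, it maps a long interval $[0,M]$ into itself and has a fixed point there. In the general case a ball takes the place of the interval.

## 3. Preliminaries and notation

As in [3], we normalize so that $z_0=\infty$ and $w_0$ is real. This is achieved by a Möbius change of variable and the subtraction of an imaginary constant. We put $\langle g,h\rangle=\int g\bar h$ and $\|h\|^2=\langle h,h\rangle$.

Let $\mathbb E=\{|z|\ge1\}\cup\{\infty\}$, and let $\mathcal A$ be the set of functions analytic in a neighborhood of $\mathbb E$. A function in $\mathcal A$ is *minimum phase* if it has no zeros in $\mathbb E$. The class $\mathcal C_+$ of *strictly positive real* functions consists of those $f\in\mathcal A$ with $\operatorname{Re}f>0$ on $\mathbb E$.

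Set $G_k(z)=(1-\bar z_k^{-1}z^{-1})^{-1}$, so that $G_0=1$. Expansion in powers of $z^{-1}$ gives
$$\langle h,G_k\rangle=h(z_k),\qquad \langle h^*,G_k\rangle=\overline{h(\infty)},\qquad h\in\mathcal A. \tag{3.1}$$
The $G_k$ are a basis of the space
$$\mathcal H=\{\pi/\tau \mid \pi\text{ a polynomial of degree at most }n\},\qquad \tau(z)=\prod_{k=1}^n(z-\bar z_k^{-1}),$$
called $\mathcal H(B)$ in [3]. By (3.1), a function in $\mathcal A$ which vanishes on $\mathcal Z$ is orthogonal to $\mathcal H$. Hence evaluation on $\mathcal Z$ is injective on $\mathcal H$, and so it is an isomorphism onto $\mathbb C^{n+1}$.

Let $\mathcal S=\mathcal H+\mathcal H^*$. Every element of $\mathcal S$ has the form $d/(\tau\tau^*)$, with $d$ a trigonometric polynomial of degree at most $n$. Since $\dim\mathcal S=2n+1$, all such quotients occur. In particular, $ab^*\in\mathcal S$ for $a,b\in\mathcal H$. We write $\mathcal S_+$ for the set of functions in $\mathcal S$ which are positive on the circle.

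We use the Fejér–Riesz theorem [13, Section 1.12] in the following form. A trigonometric polynomial of degree at most $n$ which is positive on the circle equals $|\pi|^2$ there, for some polynomial $\pi$ of degree $n$ with all its zeros in the open unit disc. (Zeros at the origin make up any deficit in the degree.)

**Lemma 3.1.** *Each $Q\in\mathcal S_+$ equals $pp^*$ for exactly one minimum-phase $p\in\mathcal H$ with $p(\infty)>0$. This function, the* spectral factor *of $Q$, depends continuously on $Q$.*

*Proof.* For existence, apply the Fejér–Riesz theorem to $\tau\tau^*Q$ and take $p=\pi/\tau$, multiplied by a constant of modulus one. Any $p$ as in the statement has a logarithm in $\mathcal A$ which is real at $\infty$. Applying (3.1) to $\log Q=\log p+(\log p)^*$ gives
$$p(z_k)=\exp\langle\log Q,\,G_k-\tfrac12\rangle .$$
These values determine $p$ and are continuous in $Q$. $\square$

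## 4. The generalized entropy criterion

Fix $\Psi\in\mathcal S_+$, and let $\mathcal F$ be the set of all $f\in\mathcal C_+$ satisfying (1.1). The entropy functional is
$$\mathbb I_\Psi(f)=\int\Psi\log(f+f^*).$$
The standing assumptions remain in force: the nodes are distinct, $z_0=\infty$, $w_0$ is real, and $P>0$.

**Theorem 4.1** ([3, Theorem 4.1]). *The functional $\mathbb I_\Psi$ has exactly one maximizer in $\mathcal F$. The maximizer can be written as*
$$f=\frac ba,\qquad a,b\in\mathcal H,\qquad ab^*+a^*b=\Psi, \tag{4.1}$$
*so its degree is at most $n$. Conversely, any $f\in\mathcal F$ of the form (4.1) is the maximizer.*

**Corollary 4.2** ([3, Corollary 4.2]). *Let $\sigma\in\mathcal H$ be minimum phase with $\sigma(\infty)=1$. There is exactly one minimum-phase $a\in\mathcal H$ with $a(\infty)>0$ such that $\sigma\sigma^*/(aa^*)=f+f^*$ for some $f\in\mathcal F$, and then $b:=fa\in\mathcal H$. The map $\sigma\mapsto(a,b)$ is a bijection onto the set of pairs in $\mathcal H\times\mathcal H$ with $a$ minimum phase and $b/a\in\mathcal F$, taken modulo a common scalar factor. These pairs are therefore parameterized by the $n$ zeros of $\tau\sigma$, which are arbitrary points of the open unit disc.*

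For the dual problem, put $g_k=G_k-1$. Each $Q\in\mathcal S_+$ has a unique expansion $Q=q_0+\sum_{k=1}^n(q_kg_k+\bar q_kg_k^*)$ with $q_0$ real, and we set
$$\mathbb J_\Psi(Q)=2w_0q_0+2\operatorname{Re}\sum_{k=1}^n(w_k-w_0)\bar q_k-\int\Psi\log Q .$$

**Theorem 4.3** ([3, Theorem 4.5]). *The functional $\mathbb J_\Psi$ has exactly one minimizer $Q$ in $\mathcal S_+$. There is an $f\in\mathcal F$ of the form (4.1) such that*
$$f+f^*=\Psi/Q. \tag{4.2}$$
*Conversely, every $f\in\mathcal F$ of the form (4.1) satisfies (4.2) with this $Q$.*

The next lemma reduces all three statements to the construction of one interpolant.

**Lemma 4.4.** *If $\hat f\in\mathcal F$ and $\hat Q\in\mathcal S_+$ satisfy (4.2), then $\hat f$ is the unique maximizer of $\mathbb I_\Psi$ in $\mathcal F$, and $\hat Q$ is the unique minimizer of $\mathbb J_\Psi$ in $\mathcal S_+$.*

*Proof.* Let $f\in\mathcal F$, $\Phi=f+f^*$ and $Q\in\mathcal S_+$. By (3.1), $\langle\Phi,1\rangle=2w_0$ and $\langle\Phi,g_k\rangle=w_k-w_0$. Hence the linear part of $\mathbb J_\Psi(Q)$ equals $\int Q\Phi$. With the constant $\kappa=\int\Psi(\log\Psi-1)$, we obtain
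$$\mathbb J_\Psi(Q)+\kappa-\mathbb I_\Psi(f)=\int\Psi\,(x-1-\log x),\qquad x=Q\Phi/\Psi .$$
This is nonnegative, and it is zero only when $Q\Phi=\Psi$. Therefore
$$\mathbb I_\Psi(f)\le\mathbb J_\Psi(\hat Q)+\kappa=\mathbb I_\Psi(\hat f)\le\mathbb J_\Psi(Q)+\kappa .$$
Equality on the right forces $Q=\hat Q$. Equality on the left forces $\operatorname{Re}(f-\hat f)=0$ on the circle. Then $f-\hat f$ is constant, and it vanishes at $\infty$. $\square$

## 5. The fixed-point problem

Define a linear operator $T:\mathcal H\to\mathcal H$ by prescribing values on $\mathcal Z$:
$$(Tp)(z_k)=\frac{w_k-1}{w_k+1}\,p(z_k),\qquad k=0,1,\dots,n.$$
To each $p\in\mathcal H$ we associate
$$a=\frac{p-Tp}{\sqrt2},\qquad b=\frac{p+Tp}{\sqrt2}. \tag{5.1}$$
These functions satisfy
$$a(z_k)=\frac{\sqrt2\,p(z_k)}{w_k+1},\qquad b(z_k)=w_ka(z_k), \tag{5.2}$$
and, on the circle,
$$ab^*+a^*b=|p|^2-|Tp|^2. \tag{5.3}$$

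**Lemma 5.1** (cf. [17]). $\|T\|<1$.

*Proof.* Let $p\ne0$. By (5.2), $a=\sum_\ell c_\ell G_\ell$ with $c\neq0$. By (3.1) and (5.2),
$$\langle b,a\rangle=\sum_k\bar c_kw_ka(z_k)=\sum_{k,\ell}\frac{\bar c_k\,w_k\,c_\ell}{1-z_k^{-1}\bar z_\ell^{-1}} .$$
Adding the complex conjugate and using (5.3) gives $\|p\|^2-\|Tp\|^2=\sum_{k,\ell}\bar c_kP_{k\ell}c_\ell>0$. As $\mathcal H$ has finite dimension, $\|T\|<1$. $\square$

For every $p\in\mathcal H$ the function $\Psi+(Tp)(Tp)^*$ lies in $\mathcal S_+$. Let $\Gamma(p)$ be its spectral factor. By Lemma 3.1, the map $\Gamma:\mathcal H\to\mathcal H$ is continuous.

**Proposition 5.2.** *The map $\Gamma$ has a fixed point.*

*Proof.* Integrating $|\Gamma(p)|^2=\Psi+|Tp|^2$ gives
$$\|\Gamma(p)\|^2\le\int\Psi+\|T\|^2\|p\|^2. \tag{5.4}$$
Thus $\Gamma$ maps the ball $\|p\|^2\le(1-\|T\|^2)^{-1}\int\Psi$ into itself. By Brouwer's theorem, a continuous map of a closed finite-dimensional ball into itself has a fixed point. $\square$

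**Proposition 5.3.** *Let $p=\Gamma(p)$, and define $a,b$ by (5.1). Then $a$ is minimum phase, $a(\infty)>0$, and $f=b/a$ belongs to $\mathcal F$ and satisfies (4.1).*

*Proof.* Being a spectral factor, $p$ is minimum phase, so $s=Tp/p$ belongs to $\mathcal A$. On the circle $|s|^2=1-\Psi/|p|^2<1$, so $|s|<1$ on $\mathbb E$ by the maximum principle. Hence $a=p(1-s)/\sqrt2$ is minimum phase, and $f=(1+s)/(1-s)\in\mathcal C_+$. Now (5.2) gives $a(\infty)>0$ and (1.1), while (5.3) gives $ab^*+a^*b=\Psi$. $\square$

*Proof of Theorems 4.1 and 4.3.* By Propositions 5.2 and 5.3, some $f\in\mathcal F$ has the form (4.1). Take any such $f$, and put $Q=aa^*$. Then $Q(f+f^*)=\Psi$, so $Q\in\mathcal S_+$ and (4.2) holds. By Lemma 4.4, $f$ is the unique maximizer and $Q$ is the unique minimizer. Since $f$ was any function in $\mathcal F$ of the form (4.1), the converse statements follow as well. $\square$

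*Proof of Corollary 4.2.* Take $\Psi=\sigma\sigma^*$. Propositions 5.2 and 5.3 supply $a$, $b$ and $f$. Lemma 4.4 determines $f$ and $aa^*$, and Lemma 3.1 then determines $a$. Conversely, if $a$ is minimum phase and $b/a\in\mathcal F$, with $a,b\in\mathcal H$, then $ab^*+a^*b\in\mathcal S_+$ has a spectral factor $\sigma$. Exactly one scalar multiple of $(a,b)$ has $a(\infty)>0$ and $\sigma(\infty)=1$. $\square$

Suppose that the set of pairs $(z_k,w_k)$ is closed under conjugation and that $\Psi$ has real coefficients. Then $h(z)\mapsto\overline{h(\bar z)}$ preserves $\mathcal H$, $\mathcal F$, $\mathcal S_+$ and (4.2). By uniqueness, $f$, $Q$, the spectral factor $a$ of $Q$, and $b=fa$ have real coefficients. This is [3, Corollary 4.6].

## 6. Computational procedure

A fixed point of $\Gamma$ can be found by iteration. Start from any $p\in\mathcal H$ and repeat two steps.

*Step 1.* Compute $r=Tp$, by Lagrange interpolation.

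*Step 2.* Replace $p$ by the spectral factor of $\Psi+rr^*$.

No step size has to be chosen, and positivity never has to be tested. We prove convergence without using Proposition 5.2. For $p\in\mathcal H$ with no zeros on the circle, let
$$E(p)=\|p\|^2-\|Tp\|^2-\int\Psi\log|p|^2 .$$

**Lemma 6.1.** *Suppose that $p\in\mathcal H$ has no zeros on the circle. Put $p_+=\Gamma(p)$ and $x=|p/p_+|^2$. Then*
$$E(p)-E(p_+)\ge\int\Psi\,(x-1-\log x)\ge0 .$$

*Proof.* Let $r=Tp$ and $r_+=Tp_+$. The function $h=r_+p/p_+$ belongs to $\mathcal A$ and agrees with $r$ on $\mathcal Z$. Hence $h-r$ is orthogonal to $\mathcal H$, and $\langle h,r\rangle=\|r\|^2$. On the circle $|r|^2=|p_+|^2-\Psi$, so
$$2|h\bar r|=2|r_+|\sqrt x\,|r|\le|r_+|^2+x|r|^2=|r_+|^2+|p|^2-x\Psi .$$
Integration gives $2\|r\|^2\le\|r_+\|^2+\|p\|^2-\int x\Psi$. Replacing one copy of $\|r\|^2$ by $\|p_+\|^2-\int\Psi$, we get
$$\big(\|p\|^2-\|r\|^2\big)-\big(\|p_+\|^2-\|r_+\|^2\big)\ge\int\Psi\,(x-1).$$
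Now subtract $\int\Psi\log x$ from both sides. $\square$

**Theorem 6.2.** *Let $P>0$ and $\Psi\in\mathcal S_+$. Then $\Gamma$ has exactly one fixed point, and the sequence $p^{(j+1)}=\Gamma(p^{(j)})$ converges to it for every $p^{(0)}\in\mathcal H$.*

*Proof.* By (5.4) and Lemma 5.1, the sequence is bounded. For $j\ge1$ it lies in the closed set where $|p|^2\ge\Psi$ on the circle, and $E$ is continuous on this set. By Lemma 6.1, the values $E(p^{(j)})$, $j\ge1$, decrease to a finite limit.

Let $p$ be a cluster point of the sequence. By continuity, $E(p)$ and $E(\Gamma(p))$ both equal that limit. Lemma 6.1 then gives $|p|=|\Gamma(p)|$ on the circle. Passing to a further subsequence along which the preceding iterates converge, we see that $p$ is in the range of $\Gamma$. Thus $p$ and $\Gamma(p)$ are spectral factors of the same function, and $p=\Gamma(p)$.

For any fixed point $p$, Proposition 5.3 and Lemma 4.4 show that the associated $a$ is the spectral factor of the unique minimizer of $\mathbb J_\Psi$. By (5.2), $a$ determines $p$. So the fixed point is unique, and the bounded sequence, having only one cluster point, converges. $\square$

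Theorem 6.2 contains Proposition 5.2. With this substitution, the proof of Theorems 4.1 and 4.3 needs nothing beyond the Fejér–Riesz theorem, elementary function theory and the Bolzano–Weierstrass theorem.

## 7. Conclusions

The primal and dual theorems of [3] follow, under their original hypotheses, from three observations. The Pick condition makes $T$ a strict contraction. Spectral factorization of $\Psi+|Tp|^2$ therefore maps a ball into itself. Any fixed point closes the duality gap. The same map gives a globally convergent algorithm, although we have not estimated its rate. As in [3], we have treated scalar data and functions $\Psi$ with no zeros on the circle; for zeros on the circle see [12].
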